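# Sharp Rates for Differential Equation Regression with a Known Planar System and Sparse Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A differential equation can carry a regression estimate across gaps in the data, but sensitivity to the initial state limits how sparse the data may be. We determine this limit for a known autonomous system of two equations. One coordinate of a bounded solution is observed with Gaussian noise at $n\le T$ random times in a long interval $[0,T]$. If the derivative of the vector field is Hölder continuous of order $\alpha>0$, least squares has mean squared error $O(\log T/(\alpha n))$, with no conditions on equilibria, cycles or stability. If the field is only Lipschitz, the bound is $O(\sqrt{T\log T}/n)$. Under the uniform design both rates, truncated at one, are minimax for the least favourable field. With three equations, order $T$ observations can be necessary. For a field with Hölder derivative whose equation holds only up to a small error $\delta$, local fitting with bandwidth of order $\min\{T,\log(1/\delta)\}$ attains the optimal order of the worst-case sample size. The main step is a proof that a planar flow with Hölder derivative has only polynomially many distinguishable trajectories.

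## 1. Introduction

Nonparametric smoothers estimate a curve from nearby observations, so they need data on the time scale at which the curve varies. Ge and Braun [5] proposed using a differential equation to relax this requirement. Their estimator fits a local approximate solution of a scalar first order equation and has a single local parameter. Later papers treat general nonlinear scalar equations [7] and name higher order models as a next step [6]. Their theory concerns a fixed interval on which the design becomes dense. It leaves open how sparse a design an equation can support.

For a scalar autonomous equation the solutions are monotone, and long gaps do limited harm. With two state variables the curve may oscillate many times between observations, and nearby solutions may separate exponentially fast. This paper answers the question in that setting.

### 1.1 Planar Differential Equation Regression Model

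We observe

$$y_i=g(x_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad\text{where } g=z_1,\quad z'=F(z). \tag{1}$$

The state $z=(z_1,z_2)$ stays in the closed unit disc during $[0,T]$. The field $F$ is known and $z(0)$ is unknown. The design points are independent with law $\mu$ on $[0,T]$. The errors are independent $N(0,\sigma^2)$ variables, independent of the design, with $\sigma>0$ fixed. The risk of an estimator is $E\|\hat g-g\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu)$. For uniform $\mu$ it measures the error over the whole interval, including the gaps.

Let $\mathcal F_0$ be the class of fields $F:\mathbb R^2\to\mathbb R^2$ with $|F|\le1$ and Lipschitz constant at most one. For $0<\alpha\le1$, let $\mathcal F_\alpha$ consist of the differentiable members of $\mathcal F_0$ with

$$|DF(p)-DF(q)|\le|p-q|^\alpha .$$

Matrices carry the operator norm. Time is thus measured on the scale of the dynamics, and we call the design *sparse* when $n\le T$.

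### 1.2 Effective Number of Parameters

Model (1) has two unknown parameters, but this count does not govern the risk over a long interval. Put

$$D_\alpha(T)=\frac{\log T}{\alpha}\quad(0<\alpha\le1),\qquad D_0(T)=\sqrt{T\log T}.$$

For large $T$, $n\le T$ and uniform $\mu$, we show that the minimax risk for the least favourable $F\in\mathcal F_\alpha$ has order $\min\{1,D_\alpha(T)/n\}$. The constants depend only on $\sigma$.

Hence $n\gg\log T$ observations recover the whole curve for every smooth planar system. Under the Lipschitz condition used in [5, 7], the requirement rises to $n\gg\sqrt{T\log T}$.

### 1.3 Examples and Earlier Work

After a cutoff and a change of units, (1) covers bounded solutions of any smooth second order equation $g''=f(g,g')$, such as the pendulum and van der Pol equations. It also covers two-compartment models with known rates, such as the tumour–immune model of [13]. These systems may have saddles, near which initial states at distance $e^{-cT}$ produce visibly different curves. The usual argument from Gronwall's inequality then gives a risk bound of order $T/n$, which says nothing about a sparse design.

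Spline and kernel methods for fitting differential equations are developed in [18, 15], and unknown fields are estimated in [19]. Minimax rates under approximate linear laws appear in [4, 8]. The closest statistical work on long trajectories is that of McGoff and Nobel [17], who prove consistency of least squares for families of zero entropy, without a rate. Lalley [14] shows that chaotic signals cannot in general be recovered from Gaussian noise.

Young [21] proved that flows on compact surfaces have zero entropy, so a fixed flow has $e^{o(T)}$ distinguishable trajectories. Polynomial growth is known for special classes, including nondegenerate integrable systems [16] and, in a measure-theoretic sense, Arnol'd and Kochergin flows [10]. Without smoothness, Hauseux and Le Roux [9] obtain arbitrarily large polynomial exponents in the plane. We know of no earlier polynomial bound for all smooth planar fields, and no earlier determination of the Lipschitz growth rate.

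Section 2 describes the estimators, and Section 3 proves the upper bounds. Section 4 constructs least favourable scenarios. Section 5 makes comparisons with linear smoothers and with systems of three equations. Section 6 treats misspecification, and Section 7 is a short discussion.

## 2. Proposed Method

For $p$ in the unit disc, let $G(t;p)$ be the first coordinate of the solution starting at $p$, truncated to $[-1,1]$. Divide $[0,T]$ into equal windows. On a window $I$ with left endpoint $t_I$, set

$$\hat p_I\in\arg\min_{|p|\le1}\sum_{x_i\in I}\{y_i-G(x_i-t_I;p)\}^2,\qquad \hat g(t)=G(t-t_I;\hat p_I). \tag{2}$$

This follows the local fitting principle of [5], with the exact flow in place of a Taylor polynomial. It can also be viewed as multiple shooting [1] without matching conditions. With a single window it is nonlinear least squares (NLS), which we use when the equation is exact.

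## 3. Theoretical Properties

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in geometric statements and may depend on $\sigma$ in statements about risk.

Let $\mathcal N(F,T,\epsilon)$ be the largest number of solutions that start in the unit disc and are pairwise more than $\epsilon$ apart in the supremum norm on $[0,T]$.

**Theorem 1.** *Let $T\ge2$.*

*(a) If $0<\alpha\le1$, $F\in\mathcal F_\alpha$ and $0<\epsilon\le1$, then $\mathcal N(F,T,\epsilon)\le(T/\epsilon)^{C/\alpha}$.*

*(b) If $F\in\mathcal F_0$, then $\log\mathcal N(F,T,1/T)\le C\sqrt{T\log T}$.*

We describe a solution by the short transversal segments it crosses and by the crossing times. Planarity limits the number of possible routes, and smoothness makes the route determine the times.

All solutions extend to $\mathbb R$. Writing $v=|z'|$ for the speed, we will use the Gronwall bounds

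$$|z(t+s)-\tilde z(\tilde t+s)|\le e^{|s|}|z(t)-\tilde z(\tilde t)|,\qquad v(t+s)\le e^{|s|}v(t). \tag{3}$$

### 3.1 Gates and Itineraries

**Lemma 1.** *Let $F\in\mathcal F_0$, $T\ge 2$ and $0<\eta\le1$. Take a finite family of solutions starting in the unit disc. After discarding at most half of them, there are at most $CT^2/\eta^2$ disjoint closed segments, called gates, each of length at most $\eta/4$, with the following properties.*

- *(G1) On each gate, $|F|\ge\eta/3$, and $F$ makes an angle of at most $1/10$ with a fixed normal to the gate.*
- *(G2) Successive gate crossings of a solution are at least $c\eta$ apart in time. So there are at most $L=\lceil CT/\eta\rceil$ crossings in $[0,T]$.*
- *(G3) If a solution in the family has $v(t)\ge\eta$ at some $t\in[0,T]$, it crosses a gate during $(t,t+1]$, after travelling a distance of at most $\eta/4$.*
- *(G4) Let $q$ be a crossing point of a retained solution during $[0,T]$, and let $|p-q|\le c\eta^2/T$. The solution through $p$ meets a gate within time $C|p-q|/\eta$, forwards or backwards.*

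*Proof.* Put $\rho=c_0\eta$, with $c_0$ a small absolute constant. Take a maximal $\rho$-separated subset $\{p_i\}$ of $\{p:|p|\le T+2,\ |F(p)|\ge\eta/2\}$. It has at most $CT^2/\eta^2$ points. On the ball of radius $100\rho$ about $p_i$,

$$|F-F(p_i)|\le200c_0|F(p_i)|, \tag{4}$$

so solutions there are nearly straight and have nearly constant speed.

Let $\Sigma_i^+$ be the segment of half-length $4\rho$ perpendicular to $F(p_i)$ and centred at $p_i+s_iF(p_i)/|F(p_i)|$. We choose $s_i\in[0,\rho]$ in turn. Only earlier indices $j$ with $|p_j-p_i|\le11\rho$ can interfere, and there are at most $23^2$ of them. Each of their segments projects onto an interval of length at most $Cc_0\rho$ in the direction $F(p_i)$. For small $c_0$ we can therefore choose $s_i$ so that all the segments are at least $c\rho$ apart.

The gate $\Sigma_i$ is the concentric part of $\Sigma_i^+$ of half-length $u\rho$, where $u\in[3,4]$ is chosen below. Property (G1) follows from (4). Property (G2) holds even for the $\Sigma_i^+$. Indeed, the speed is at most one, distinct segments are $c\rho$ apart, and a solution must leave the ball in (4) before crossing the same segment again.

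For (G3), follow the solution for a distance $3\rho$. Its speed is still at least $\eta/2$, so it is now within $\rho$ of some $p_i$. By (4) it meets $\Sigma_i$ within a distance $2.5\rho$, forwards or backwards. The total distance from $z(t)$ is between $\rho/2$ and $5.5\rho$, and the time taken is at most $11c_0$.

Finally, take $u$ uniform on $[3,4]$. By (G2), a given solution crosses some $\Sigma_i^+$ within $\rho/(4L)$ of an endpoint of $\Sigma_i$ with probability at most $1/2$. Fix $u$ for which at least half of the family has no such crossing, and discard the rest. Since $\rho/(4L)\ge c\eta^2/T$, property (G4) follows from (4). ∎

The crossing times divide $[0,T]$ into intervals. By (G3),

$$\text{a solution travels a distance of at most }2\eta T\text{ in each of these intervals.} \tag{5}$$

An *arc* is the part of a retained solution between two successive crossings in $[0,T]$, regarded as an oriented curve. By uniqueness, distinct arcs have disjoint interiors, distinct starting points and distinct end points.

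Suppose the gates are partitioned into intervals, called *pieces*. The *itinerary* of a solution is the list of pieces that it crosses during $[0,T]$. The next proof combines Euler's formula with the classical count of itineraries for interval exchanges [12].

**Lemma 2.** *If there are $M$ pieces, the retained family has at most $1+16ML^2$ itineraries.*

*Proof.* We first group the arcs into at most $15M$ *bundles* with three properties:

1. The arcs of a bundle start in one piece and end in one piece.
2. Within a bundle, the end point is a monotone function of the starting point.
3. The starting sets of different bundles have disjoint convex hulls, and so do their end sets.

Assume that there is at least one arc. In each piece that is crossed, contract the convex hull of its crossing points to a vertex. This gives a plane multigraph with $V\le M$ vertices, whose edges are the arcs. By (G1), the cyclic order at a vertex lists the departing arcs in their order along the piece, and then the arriving arcs in reverse order.

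Call a corner of a face *inner* if it lies between two neighbouring departures or two neighbouring arrivals along a piece. Each vertex has at most two other corners.

The degree of a face is its number of corners. Euler's formula gives $\sum_f(\deg f-2)\le2V$. A face of degree one is bounded by a loop, so its corner is not inner, and there are at most $2V$ such faces. Consequently

$$\sum_{\deg f\ge3}\deg f\le3\sum_{\deg f\ge3}(\deg f-2)\le12V.$$

Call a corner *good* if its face has degree two and both corners of that face are inner. At most $14V$ inner corners are not good. Cut the ordered list of departures from each piece at these corners. This leaves at most $15V$ bundles.

Two arcs that enclose a good corner bound a face of degree two, so they arrive as neighbours in one piece. Since end points are distinct, the end points of a bundle run monotonically through consecutive arrivals. The three properties follow.

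Now let $X_k$ be the set of end points of chains of $k$ consecutive arcs, and let $X_0$ be the set of all crossing points. An end point determines its chain. We claim that $X_k$ splits into at most $M+15Mk$ classes with disjoint convex hulls, such that chains ending in the same class visit the same list of pieces. For $k=0$, group the points by piece.

For the inductive step, intersect the classes with the starting sets of the bundles. Two families of $r$ and $r'$ disjoint intervals have at most $r+r'$ intersecting pairs, so the number of sets grows by at most $15M$. Move each set forward along its arcs. The images have disjoint convex hulls by properties 2 and 3. This proves the claim, and summing over $k<L$ proves the lemma. ∎

### 3.2 Transit Times

An arc may pass exponentially close to an equilibrium. Its duration is then very sensitive to its starting point, and a polynomial number of equal pieces will not control it. The next lemma shows that unequal pieces do.

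**Lemma 3.** *Let $F\in\mathcal F_\alpha$ with $\alpha>0$, and let $0<\epsilon\le1$. Apply Lemma 1 with*

$$\eta=\frac{\epsilon}{3T}\Big(\frac{c_1}{T^2}\Big)^{1/\alpha},\qquad\text{and put}\qquad\zeta=\frac{c_2\epsilon\eta^2}{T},$$

*where $c_1,c_2$ are small absolute constants. Each gate can be cut into at most $CT^2/\zeta$ pieces so that two arcs with the same starting piece and the same end piece have durations differing by at most $\epsilon/L$.*

*Proof.* First cut every gate into pieces of length at most $\zeta/T$. Further cuts are made in Case 4 below.

Consider two arcs $z,\tilde z$ with the same starting and end pieces. Start both at time zero, and let their durations be $\tau\le\tilde\tau$. It suffices to prove one of

$$\text{(i)}\quad|z(\tau)-\tilde z(\tau)|\le C\zeta,\qquad\qquad\text{(ii)}\quad|z(0)-\tilde z(\tilde\tau-\tau)|\le C\zeta .$$

Under (i), property (G4) shows that $\tilde z$ meets a gate at a time within $C\zeta/\eta$ of $\tau$. That time is positive, because $\tau\ge c\eta$ and $c_2$ is small. Hence $\tilde\tau-\tau\le C\zeta/\eta\le\epsilon/L$. Under (ii), the same argument applies with time reversed.

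If $\tau\le1$, then (i) follows from (3). So assume $\tau>1$. By (G3) and (3), the speed of $z$ is then at most $3\eta$ throughout its arc.

Let $\Sigma$ be the starting gate, and let $A$ be the value of $DF$ at its midpoint. By (5), every arc from $\Sigma$ lies in the ball $U$ of radius $3\eta T$ about that midpoint. On $U$ we have $|DF-A|\le c_1T^{-2}$. So both the velocity of a solution in $U$ and the difference of two solutions in $U$ satisfy an equation

$$d'=(A+B(t))d,\qquad|B(t)|\le c_1T^{-2}. \tag{6}$$

Let $\lambda_-\le\lambda_+$ be the real parts of the eigenvalues of $A$. Since $|A|\le1$, its Schur form gives $|e^{tA}|\le(1+t)e^{\lambda_+t}$ for $t\ge0$. Variation of constants and Gronwall's inequality then give

$$|d(t)|\le CTe^{\lambda_+t}|d(0)|,\qquad0\le t\le T. \tag{7}$$

*Case 1: $\lambda_+\le1/T$.* Inequality (7) gives (i).

*Case 2: $\lambda_-\ge-1/T$.* Run both arcs backwards from their end points. Inequality (7) for $-A$ gives (ii).

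In the remaining cases the eigenvalues are real, with $\lambda_+>1/T$ and $\lambda_-<-1/T$. We use the invariant cone argument of hyperbolic dynamics [11]. Let $\ell_\pm$ be unit left eigenvectors. The identity

$$(\lambda_+-\lambda_-)\ell_+=(\ell_+\pm\ell_-)(A-\lambda_-I)$$

gives $|\ell_+\pm\ell_-|\ge1/T$. Therefore $|d|\le CT(|\ell_+d|+|\ell_-d|)$ for every vector $d$.

In the cone $\ell_+d\ge|\ell_-d|/2$ we thus have $|d|\le CT\ell_+d$. For small $c_1$ this gives $|Bd|\le\ell_+d/T$. A nonzero solution of (6) in the cone therefore satisfies

$$(\ell_+d)'\ge(\lambda_+-1/T)\ell_+d>0.$$

On the boundary of the cone it also satisfies $|\ell_-d|'\le(\lambda_-+1/(2T))|\ell_-d|<0$. So the cone is forward invariant. If $\ell_+d(0)\ge|d(0)|/2>0$, it follows that, for $t\le T$,

$$\ell_+d(t)\ge\tfrac12e^{\lambda_+t-1}|d(0)|,\qquad|d(t)|\le CT\,\ell_+d(t). \tag{8}$$

Let $\mathbf u$ be a unit vector along $\Sigma$, oriented so that $\ell_+\mathbf u\ge0$.

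*Case 3: $\ell_+\mathbf u<1/2$.* By (G1), $|\ell_+z'(0)|\ge|z'(0)|/2$ and $|z'(0)|\ge\eta/3$. Apply (8) to $d=\pm z'$. Since $|z'(\tau)|\le3\eta$, we obtain $e^{\lambda_+\tau}\le C$. Now (7) gives (i).

*Case 4: $\ell_+\mathbf u\ge1/2$.* Here (8) applies, with the appropriate sign, to the difference of any two distinct arcs from $\Sigma$. Fix an integer $k\in[1,T]$. Among the arcs from $\Sigma$ of duration at least $k$, the value $\ell_+z(k)$ is then an increasing function of the starting point. Its range has length at most $\operatorname{diam}U\le1$. So at most $1+T/\zeta$ cuts make it vary by at most $\zeta/T$ on each piece.

Make these cuts for every $k$. Taking $k=\lfloor\tau\rfloor$ in (8) gives $|z(k)-\tilde z(k)|\le C\zeta$, and (i) follows from (3). ∎

### 3.3 The Number of Distinguishable Solutions

*Proof of Theorem 1(a).* Take a finite family of solutions that are pairwise more than $4\epsilon$ apart, and apply Lemmas 1–3. The numbers $M$ and $L$ are at most $(T/\epsilon)^{C/\alpha}$. Classify the retained solutions by their itinerary and by their first crossing time to within $\epsilon$. If the itinerary is empty, use the initial state to within $\epsilon$ instead. By Lemma 2 there are at most $(T/\epsilon)^{C/\alpha}$ classes.

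Let $z,\tilde z$ belong to one class with a nonempty itinerary. By Lemma 3, all their corresponding crossing times differ by at most $2\epsilon$. Given $t$, choose $t'$ within $2\epsilon$ of $t$ in the corresponding interval of the partition defined by $\tilde z$. By (5), both $z(t)$ and $\tilde z(t')$ are within $2\eta T$ of the same gate. Hence

$$|z(t)-\tilde z(t)|\le2\epsilon+4\eta T+\eta/4\le4\epsilon .$$

For an empty itinerary the same bound follows directly from (5). So each class has at most one member. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

*Proof of Theorem 1(b).* Put $S=\sqrt{T\log T}$, $\epsilon=1/(3T)$ and $\eta=\epsilon e^{-S}$. Take a finite family of solutions pairwise more than $3\epsilon$ apart. Apply Lemmas 1 and 2 on $[0,T+1]$, with whole gates as pieces. There are at most $e^{CS}$ itineraries. Fix one, together with a solution $z^*$ that has it, and let $z$ be any retained solution with that itinerary.

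Consider a block $[jS,(j+1)S]$ with $jS\le T$. If $v(jS)<\eta$, then by (3) the solution moves by at most $\epsilon$ during the block. In this case record $z(jS)$ to within $\epsilon$.

Otherwise (G3) shows that $z(jS)$ is within $\eta$ of $z^*(s)$ for some $s\in[0,T+1]$. By (3),

$$|z(jS+t)-z^*(s+t)|\le\epsilon,\qquad0\le t\le S.$$

In this case record $s$ to within $\epsilon$.

Each block has at most $T^C$ possible records. Two solutions with the same itinerary and the same records are within $3\epsilon$ of each other. The logarithm of the size of the family is therefore at most $CS+C(1+T/S)\log T\le CS$. ∎

**Corollary.** *On a closed smooth surface, the flow of a $C^{1,\alpha}$ vector field with $0<\alpha\le1$ has $O(T^{C/\alpha})$ trajectories that are pairwise $\epsilon$-separated on $[0,T]$, for each fixed $\epsilon>0$.*

*Proof.* Fix a smooth metric and use geodesic segments as gates. Every geometric estimate in Lemmas 1 and 3 takes place in a ball of radius $O(\eta T)$ and can be read in normal coordinates. In Lemma 3, centre these at the midpoint of the starting gate, which is then straight. The constants now depend on the field and the metric, but the powers of $T$ do not. In Lemma 2, Euler's formula gives $\sum_f(\deg f-2)\le2V-2\chi$, where $\chi$ is the Euler characteristic. This adds at most a constant to the number of bundles. The proof of Theorem 1(a) then applies. ∎

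### 3.4 The Risk of Least Squares

The following bound is standard; compare [2].

**Lemma 4.** *Let $\mathcal H$ be a class of functions with values in $[-1,1]$ that contains an $\epsilon$-net of size $N$ in the supremum norm, where $\epsilon\le1$. If $|g|\le1$, a least squares estimator over $\mathcal H$ satisfies*

$$E\|\hat g-g\|^2\le C\Big\{\inf_{f\in\mathcal H}\|f-g\|^2+\epsilon+\frac{\log N}{n}\Big\}.$$

*Proof.* Let $\Delta(f)$ be the residual sum of squares of $f$ minus that of $g$, and put $\beta=1/(2+4\sigma^2)$. The Gaussian moment generating function and the bound $e^{-u}\le1-u/2$ on $[0,1]$ give

$$Ee^{-\beta\Delta(f)}\le\big(Ee^{-\beta(f-g)^2(x_1)/2}\big)^n\le e^{-n\beta\|f-g\|^2/4}.$$

Let $\tilde g$ be a net point nearest to $\hat g$. Summing over the net and applying Jensen's inequality gives

$$\tfrac14n\beta\,E\|\tilde g-g\|^2\le\log N+\beta E\Delta(\tilde g).$$

Finally, $E\Delta(\tilde g)\le E\Delta(\hat g)+Cn\epsilon\le n\|f-g\|^2+Cn\epsilon$ for every $f\in\mathcal H$. ∎

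**Theorem 2.** *In model (1), let $0\le\alpha\le1$, $T\ge T_0(\alpha,\sigma)$ and $1\le n\le T$. The constants below depend only on $\sigma$.*

*(a) For every $F\in\mathcal F_\alpha$, every design law $\mu$ and every solution in the model, NLS has risk at most $C\min\{1,D_\alpha(T)/n\}$.*

*(b) For uniform $\mu$, there is an $F\in\mathcal F_\alpha$, depending on $n$ and $T$, for which every estimator has maximum risk at least $c\min\{1,D_\alpha(T)/n\}$.*

Part (a) follows from Theorem 1 and Lemma 4 with $\epsilon=1/T$, since a maximal separated set is a net and the loss never exceeds four. When $\alpha>0$, taking $\epsilon=1/n$ also gives the bound $C\log(nT)/(\alpha n)$ for all $n\ge1$ and $T\ge2$. Part (b) is proved in the next section.

## 4. Least Favourable Scenarios

In this section $\mu$ is uniform. We use Fano's inequality in the following form [20, Chapter 2]. Suppose $N\ge3$ regression functions are bounded by $a$ and are pairwise at least $a'$ apart in $L^2(\mu)$. If $na^2\le c\sigma^2\log N$, every estimator has maximum risk at least $c(a')^2$.

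**Proposition 1.** *For $0\le\alpha\le1$ and $T\ge T_1(\alpha)$, some $F\in\mathcal F_\alpha$ has at least $\exp\{cD_\alpha(T)\}$ solutions in the unit disc whose first coordinates are pairwise at least $c$ apart in $L^2(\mu)$.*

We work in polar coordinates $(R,\theta)$. All curves lie in the annulus $1/4\le R\le3/4$, and fields are extended by a fixed smooth radial cutoff. It is enough to bound the field, its derivative and the Hölder seminorm by an absolute constant $C_0\ge1$. We then carry out the construction on $[0,T/C_0]$ and divide the field by $C_0$.

### 4.1 Scenario 1: Amplitude-Dependent Frequency

Take $R'=0$ and $\theta'=R$. The functions

$$g_k(t)=R_k\cos(R_kt),\qquad R_k=2\pi k/T\in[1/4,3/4], \tag{9}$$

are orthogonal and have norm at least $1/6$. Their number is of order $T$. This proves Proposition 1 for $\alpha\ge1/20$.

### 4.2 Making Delays Visible

For smaller $\alpha$ we let neighbouring solutions pause for different lengths of time. Variable transit times also underlie the examples in [9]. We first arrange for different delays to give well separated regression functions.

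Let $P$ be large and $T\ge11P$. Put $K=\lfloor P^{1/3}\rfloor$ and $J=\lfloor T/(11P)\rfloor$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[0,1]$ and equal to one on $[1/4,3/4]$. For signs $\xi_k$, let $b$ be the $2\pi$-periodic function given on $[0,2\pi]$ by

$$b(\theta)=\frac18\sum_{k=1}^{2K}\xi_k\,\chi\big(8K(\theta-\pi)-k+1\big).$$

It vanishes outside the sector $\pi\le\theta\le\pi+1/4$, and $b'/P$ is bounded in $C^2$ uniformly in $P$.

We say that a curve *spells* the word $s\in\{1,\dots,K\}^J$ if, for each $j\le J$, it enters the sector at time

$$t_j=10Pj+s_jP/(8K)$$

and crosses the sector with $\theta'=1/P$ and $|R-1/2-b(\theta)|\le0.01$. The required lap times $t_{j+1}-t_j$ lie in $[9P,11P]$.

**Lemma 5.** *For large $P$ there are signs $\xi_k$ and a set $\mathcal W$ of at least $K^{J/4}$ words such that curves spelling different words of $\mathcal W$ have first coordinates at least $c$ apart in $L^2(\mu)$.*

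*Proof.* Choose the signs independently at random. For letters $s\ne s'$, the $K$ events $\xi_{K+k-s}\ne\xi_{K+k-s'}$, $1\le k\le K$, are independent with probability $1/2$, because the index pairs form a forest. By Hoeffding's inequality, fewer than $K/4$ of them occur with probability at most $e^{-K/8}$. For large $K$ we can thus fix signs for which at least $K/4$ occur for every pair of letters.

Suppose two words differ in position $j$. Consider the middle half of the time interval

$$10Pj+\frac{P}{8K}[K+k-1,K+k].$$

There a curve with letter $s_j$ has $b=\xi_{K+k-s_j}/8$. When the two signs differ, the first coordinates differ by at least $0.615\cos(1/4)-0.385>0.2$. So position $j$ contributes at least $cP$ to the integrated squared difference.

A greedy selection gives at least $K^J/(2^JK^{J/2})\ge K^{J/4}$ words that differ pairwise in at least $J/2$ positions. Since $JP\ge cT$, the lemma follows. ∎

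### 4.3 Scenario 2: Repeated Pauses

Let $0\le\alpha<1/20$. Put

$$S=\begin{cases}\sqrt{T\log T},&\alpha=0,\\ (\log T)/(6\alpha),&\alpha>0,\end{cases}\qquad\nu=e^{-3\alpha S},\qquad P=S/\nu,\qquad\omega=e^{-S}.$$

Thus $P=S$ when $\alpha=0$, and $P=S\sqrt T$ otherwise. For $T\ge T_1(\alpha)$, Lemma 5 gives $\log|\mathcal W|\ge cS$ in both cases. Select $N=\min\{|\mathcal W|,\lfloor e^{S/2}\rfloor\}$ of its words. Then $\log N\ge cD_\alpha(T)$. Also $N\omega T\le0.01$, because $S\ge3\log T$. We construct one field whose solutions spell all $N$ words.

Write $\vartheta\in[-\pi,\pi]$ for $\theta$ reduced modulo $2\pi$. Fix a smooth $\psi$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $w\in[e^{-3S},e^{-S}]$, define

$$V(\vartheta,w)=\nu\Big\{\psi(S\vartheta)\sqrt{\vartheta^2+w^2}+\frac{1-\psi(S\vartheta)}{S}\Big\}.$$

This equals $1/P$ for $|\vartheta|\ge2/S$. A lap at angular speed $V$ takes time

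$$\int_{-\pi}^{\pi}\frac{d\vartheta}{V}=\nu^{-1}\{2\pi S+2\log(1/w)+O(\log S)\}.$$

At the two extreme values of $w$ this is $(2\pi+2+o(1))P$ and $(2\pi+6+o(1))P$. By continuity, every lap time in $[9P,11P]$ is attained.

For a smooth function $w(\cdot)$ with values in $[e^{-3S},e^{-S}]$, consider the field

$$\theta'=V\Big(\vartheta,\ w\Big(R-\frac12-\frac{N\omega\vartheta}{2\pi}\Big)\Big),\qquad R'=\frac{N\omega}{2\pi}\,\theta'+\frac{b'(\theta)}{P}. \tag{10}$$

Since $\theta'=1/P$ wherever $b'\ne0$, the spirals

$$R=\frac12+\omega\Big(m+\frac{N\theta}{2\pi}\Big)+b(\theta),\qquad m=1,\dots,N,$$

are integral curves within the annulus.

As spiral $m$ passes through $\theta=2\pi j+\vartheta$ with $|\vartheta|\le2/S$, the argument of $w$ has the constant value $\omega(m+Nj)$. These values are distinct multiples of $\omega$ for distinct pairs $(m,j)$. We can therefore prescribe every lap time on every spiral separately. Interpolating with a partition of unity gives $|w'|\le C$ and $|w''|\le Ce^{S}$.

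Choose the lap times and the starting point on spiral $m$ so that its solution spells the $m$th word. During $[0,T]$ we have $|\theta|\le T$, and hence $|R-1/2-b(\theta)|\le0.01$ as required.

It remains to check smoothness. The term $b'/P$ is bounded in $C^2$. The rest of (10) and its first derivatives are bounded by $C\nu$, and its second derivatives by $C\nu e^{3S}$. By interpolation, its first derivatives have $\alpha$-Hölder seminorm at most $C\nu e^{3\alpha S}=C$. This proves Proposition 1. ∎

*Proof of Theorem 2(b).* Put $a^2=c_3\min\{1,D_\alpha(T)/n\}$, with $c_3\le1$ small, and let $T'=a^\alpha T$. Since $n\le T$, we have $T'\ge c\sqrt T$. When $\alpha=0$ we have $T'=T$. In both cases $D_\alpha(T')\ge D_\alpha(T)/3$ for large $T$.

Take $F$ from Proposition 1 on $[0,T']$. The field $p\mapsto a^{1+\alpha}F(p/a)$ belongs to $\mathcal F_\alpha$ and has the solutions $az(a^\alpha t)$ on $[0,T]$. Their first coordinates are bounded by $a$ and are pairwise at least $ca$ apart. Fano's inequality gives maximum risk at least $ca^2$. ∎

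## 5. Comparison of Estimates

A *linear smoother* has the form $\hat g=\sum_iy_iW_i$, where the functions $W_i$ may depend on $F$ and the design but not on the responses. Examples include local polynomials, splines and the estimators of [5] with a given growth rate, when their tuning does not use the responses.

**Proposition 2.** *Let $\mu$ be uniform and $T$ large.*

*(a) For the smooth field of Scenario 1, every linear smoother has maximum risk at least $c$ when $n\le T$.*

*(b) There is a smooth field on $\mathbb R^3$ for which, in the three-dimensional version of (1), every estimator has maximum risk at least $c$ when $n\le cT$.*

*Proof.* (a) Let $\phi_1,\dots,\phi_m$ be the functions (9) normalized in $L^2(\mu)$. Then $m\ge cT$ and $|\phi_k|\le\sqrt2$. Condition on the design. The integrated variance is $\sigma^2Q$, where $Q=\sum_i\|W_i\|^2$. The squared bias at $g_k$ is at least $(1-\beta_k)^2/36$, where $\beta_k=\sum_i\phi_k(x_i)\langle W_i,\phi_k\rangle$. The Bessel and Cauchy–Schwarz inequalities give

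$$m^{-1}\sum_k\beta_k\le(2nQ/m)^{1/2}.$$

So either $Q\ge m/(8n)$, or the squared bias averaged over $k$ is at least $1/144$. Averaging over the design proves (a).

(b) We write down a suspended horseshoe. Let $\varphi$ be smooth with values in $[0,4]$, equal to $4^s$ for $s\le2/3$ and to zero for $s\ge1$. For signs $(\xi_k)_{k\in\mathbb Z}$, put

$$u(t)=\sum_k\xi_k\varphi(t-k),\qquad w(t)=\sum_k\xi_k\varphi(k+1-t).$$

Write $t=j+s$ with $j$ an integer and $0\le s<1$. Summing geometric series gives $|u|,|w|\le6$. It also gives $\xi_ju\ge2/3$ for $s\le2/3$, and $\xi_jw\ge2/3$ for $s\ge1/3$.

The function $\gamma=\varphi'-\varphi\log4$ is supported in $[2/3,1]$. Let $H$ be smooth and equal to the sign function outside $(-1/2,1/2)$. All these curves solve the same smooth system, with $s$ taken modulo one:

$$s'=1,\qquad u'=u\log4+\gamma(s)H(w),\qquad w'=-w\log4-\gamma(1-s)H(u).$$

Embed it in the unit ball by $(w,(7+u)\cos2\pi s,(7+u)\sin2\pi s)/20$, apply a cutoff, and rescale time by a constant. The Varshamov–Gilbert bound [20] gives $e^{cT}$ sign sequences that differ pairwise in a fixed fraction of the observed periods. Their first coordinates are at least $c$ apart, and Fano's inequality applies. ∎

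The logarithmic sample size in Theorem 2 therefore requires both nonlinear fitting and the restriction to two state variables.

## 6. Misspecified Model and Choice of Bandwidth

Suppose now that $z$ is absolutely continuous, stays in the unit disc, and satisfies only

$$|z'(t)-F(z(t))|\le\delta\quad\text{for almost every }t, \tag{11}$$

where $\delta\in(0,1)$ is known. Ge and Braun [5] advise a smaller bandwidth when the equation is less credible. The next theorem quantifies this advice for planar systems.

**Theorem 3.** *Let $0<\alpha\le1$ and $n\le T$. Suppose $h=\min\{T,\log(1/\delta)\}$ exceeds a sufficiently large absolute constant.*

*(a) For every $F\in\mathcal F_\alpha$, every $\mu$ and every $z$ as in (11), the estimator (2) with $\lceil2T/h\rceil$ windows has risk at most $CT\log h/(\alpha hn)$.*

*(b) For uniform $\mu$, there is an $F\in\mathcal F_\alpha$, depending on $T$ and $\delta$, for which every estimator has maximum risk at least $c$ over (11) whenever $n\le cT\log h/h$.*

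*Proof.* (a) Each window has length between $h/3$ and $h/2$. By Gronwall's inequality, $z$ stays within $\delta e^{h/2}\le e^{-h/2}$ of the exact solution with the same state at the start of the window. By Theorem 1(a), the class fitted in (2) has a $1/h$-net with $\log N\le CT\log h/(\alpha h)$. Lemma 4 gives the claim, since $e^{-h}+1/h\le CT\log h/(hn)$ when $n\le T$.

(b) Put $P=\log(1/\delta)$. If $T\le CP$, then $h$ has the order of $T$, and Scenario 1 with Fano's inequality gives the result. Otherwise $h=P$, and we use Section 4.2 with this $P$. The pauses will now take place at a saddle.

Put $W(\theta)=\psi(\vartheta)\vartheta^2+(1-\psi(\vartheta))P^{-2}$. Let $\psi_1$ be smooth, equal to one on $[-2,2]$ and to zero outside $[-5/2,5/2]$. Note that $b$ vanishes on the support of $\psi_1$. The field

$$\theta'=1000\,\psi_1(\vartheta)\Big(R-\frac12\Big)+\frac{1-\psi_1(\vartheta)}{P},\qquad R'=\frac{W'(\theta)}{2000}+\frac{b'(\theta)}{P}$$

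is bounded in $C^2$ uniformly in $P$.

On lap $j$, choose $E_j\in(0,e^{-2P}]$, put $r_j(\theta)=\{W(\theta)+E_j\psi(\vartheta)\}^{1/2}$, and let

$$\theta'=r_j(\theta),\qquad R=\frac12+\frac{r_j(\theta)}{1000}+b(\theta).$$

For $|\vartheta|\ge2$ we have $r_j=1/P$, so the laps join smoothly. The curve satisfies the angular equation exactly. Its error in the radial equation is $E_j\psi'(\vartheta)/2000$, which is at most $Ce^{-2P}\le\delta$ in absolute value.

The lap time is

$$2\operatorname{arsinh}(E_j^{-1/2})+\int_{1\le|\vartheta|\le\pi}\frac{d\vartheta}{r_j}.$$

On the range of integration $r_j\ge1/P$. So the lap time is at most $2\pi P+2<9P$ when $E_j=e^{-2P}$, and it tends to infinity as $E_j\to0$. Every lap time in $[9P,11P]$ is thus available, and every word of $\mathcal W$ can be spelled.

Slowing time by a constant puts the field in $\mathcal F_\alpha$ and only reduces the error. Since $\log|\mathcal W|\ge cT\log P/P$, Lemma 5 and Fano's inequality complete the proof. ∎

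For fixed $\alpha$, the worst-case sample size needed for a small fixed risk therefore has order $T\log h/h$. Independent local fits attain this order, although they share no information between windows.

## 7. Discussion

A known smooth planar equation allows the observation period to be nearly exponential in the sample size. Planarity restricts the routes that solutions can take, and a Hölder derivative restricts the delays along each route. Proposition 2(b) and Scenario 2 show that neither property can be dropped.

Several limitations remain. The lower bounds concern least favourable fields, and a particular model may be much easier. Theorem 3 determines the order of the required sample size, but we have not matched its upper bound for larger samples. The exponent in Theorem 1(a) has the correct order $1/\alpha$, but its best constant is not determined. We have also not studied the cost of finding the global minimum in (2).

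Finally, the field is assumed known. By Lemma 4, choosing among $m$ candidate fields adds only $C\log m/n$ to the risk bound. A continuous family of fields is not covered, and finding conditions under which unknown global parameters preserve the logarithmic rate is a natural next problem.

## References

1. E. Baake, M. Baake, H. G. Bock and K. M. Briggs. Fitting ordinary differential equations to chaotic data. *Phys. Rev. A* 45 (1992).
2. A. Barron, L. Birgé and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113 (1999).
3. E. A. Coddington and N. Levinson. *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955. (Background on existence, uniqueness and Gronwall estimates.)
4. N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.
5. C. Ge and W. J. Braun. Quick and simple kernel differential equation regression estimators for data with sparse design. arXiv:2406.10308.
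6. C. Ge and W. J. Braun. Differential equation-constrained local regression for data with sparse design. arXiv:2507.06409.
7. C. Ge and W. J. Braun. Nonparametric estimation under general nonlinear ODE constraints: a comparison with parametric ODE-fitting methods. arXiv:2608.05081.
8. D. Gogolashvili. When does physical information help learning? Minimax rates for regression under an approximate physical law. arXiv:2612.37278.
9. L. Hauseux and F. Le Roux. Entropie polynomiale des homéomorphismes de Brouwer. *Ann. H. Lebesgue* 2 (2019).
10. A. Kanigowski. Slow entropy for some smooth flows on surfaces. arXiv:1612.09364.
11. A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.
12. M. Keane. Interval exchange transformations. *Math. Z.* 141 (1975).
13. V. A. Kuznetsov, I. A. Makalkin, M. A. Taylor and A. S. Perelson. Nonlinear dynamics of immunogenic tumors: parameter estimation and global bifurcation analysis. *Bull. Math. Biol.* 56 (1994).
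14. S. P. Lalley. Beneath the noise, chaos. *Ann. Statist.* 27 (1999).
15. H. Liang and H. Wu. Parameter estimation for differential equation models using a framework of measurement error in regression models. *J. Amer. Statist. Assoc.* 103 (2008).
16. J.-P. Marco. Polynomial entropies and integrable Hamiltonian systems. *Regul. Chaotic Dyn.* 18 (2013).
17. K. McGoff and A. B. Nobel. Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* 48 (2020).
18. J. O. Ramsay, G. Hooker, D. Campbell and J. Cao. Parameter estimation for differential equations: a generalized smoothing approach. *J. R. Stat. Soc. B* 69 (2007).
19. C. Schötz. Nonparametric estimation of ordinary differential equations: snake and stubble. *Bernoulli* 32 (2026).
20. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
21. L.-S. Young. Entropy of continuous flows on compact 2-manifolds. *Topology* 16 (1977).
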